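# The Price of Unconditional Guarantees in Batched Best Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Many complexity bounds for batched best arm identification hold only on an event of probability $1-\delta$, outside of which the algorithm may never stop. Jin et al. (2024) removed this condition for one algorithm by re-pulling eliminated arms, and asked whether other algorithms can benefit in the same way. We determine what removing the condition costs. First, for a fixed number of arms, any algorithm that succeeds within $\bar N$ pulls and $\bar B$ batches with high probability can be converted into one with $O(\bar N)$ expected pulls and $O(\bar B\log^*\bar N)$ expected batches. A two-armed example shows that the factor $\log^*\bar N$ is necessary. Second, a finite expected sample complexity alone forces an algorithm to keep checking every inferior arm. As the smallest gap $\Delta$ vanishes, suppose that such an arm receives $\kappa\log(\Delta^{-2})/\mathrm{KL}$ pulls in $v\log\log(\Delta^{-2})$ batches, where KL is its divergence from the best arm. We prove that $\kappa\ge v(e^{(1-2\delta)/v}-1)$, and we give an algorithm that approaches every point of this curve while keeping the guarantees of Jin et al. Finally, asymptotic optimality needs $\log^*(1/\Delta)-\log^*(1/\delta)$ batches at finite confidence, and this is tight up to a factor $1-2\delta$ and an additive constant.

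## 1 Introduction

In best arm identification (BAI), a learner pulls $n\ge2$ arms with unknown means $\boldsymbol\mu$ and must return the best one with error probability at most $\delta<1/2$. An *instance* has a unique best arm. We label the arms so that $\mu_1>\mu_2\ge\dots\ge\mu_n$ and write $\Delta_i=\mu_1-\mu_i$. A batched algorithm fixes all pulls of a batch before it sees any of their rewards. We write $N$ for its number of pulls and $B$ for its number of batches.

Let $d(x,y)$ be the KL divergence between the reward distributions with means $x$ and $y$, and let $\mathrm{Alt}(\boldsymbol\mu)$ be the set of models with a different best arm. Garivier and Kaufmann [9] introduced

$$T^*(\boldsymbol\mu)^{-1}=\max_{\boldsymbol w}\ \inf_{\boldsymbol\lambda\in\mathrm{Alt}(\boldsymbol\mu)}\sum_i w_i\,d(\mu_i,\lambda_i),\tag{1}$$

where $\boldsymbol w$ ranges over probability vectors. Denote the maximizer by $\boldsymbol w^*(\boldsymbol\mu)$. An algorithm is *asymptotically optimal* if $\limsup_{\delta\to0}\mathbb E_{\boldsymbol\mu}[N]/\log(1/\delta)\le T^*(\boldsymbol\mu)$ on every instance.

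At finite confidence, batched algorithms usually come with a *conditional guarantee* $(\bar N,\bar B)$ [10, 12, 14]. This means that on every instance,

$$\mathbb P_{\boldsymbol\mu}\big(\text{the best arm is returned},\ N\le\bar N(\boldsymbol\mu),\ B\le\bar B(\boldsymbol\mu)\big)\ge1-\delta.\tag{2}$$

Jin, Yang, Tang, Xiao and Xu [11] pointed out that (2) allows $\mathbb E[N]=\infty$. If the best arm is eliminated by mistake and the next two arms are tied, the run may never end. Their asymptotically optimal algorithm Opt-BBAI therefore includes a procedure for *checking for best arm elimination*, which returns to discarded arms as the run gets longer. With it, they bound both complexities in expectation. They leave its use in other algorithms as future work, which raises a first question.

> *Can every conditional guarantee be made to hold in expectation, with the same order of pulls and batches?*

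The check also has a cost that the total sample complexity hides. In a clinical trial, it gives a rejected treatment to new patients, and it reopens that treatment group repeatedly. We therefore count the pulls $N_i$ of arm $i$ and its *visits* $R_i$, the number of batches in which it is pulled. This suggests a second question.

> *How many pulls and visits must an algorithm spend on an arm that it has already found to be inferior?*

Our **main contributions** answer both questions.

- We give a black-box conversion that multiplies the pulls by $O(1)$ and the batches by $O(\log^*\bar N)$ whenever $n\delta=O(1)$ (Theorem 3.1). The factor $\log^*\bar N$ cannot be avoided (Theorem 3.2), so the answer to the first question is no.
- We find the exact trade-off between the pulls and visits of an inferior arm as $\Delta_2\to0$, at every fixed $\delta$. The lower bound assumes only correctness and a finite expected sample complexity (Theorem 4.2). The matching algorithm retains the asymptotic and finite-confidence guarantees of Opt-BBAI (Theorem 4.1).
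- Under the same assumption, every arm must be visited about $\log^*(1/\Delta_2)$ times, however many pulls are allowed (Theorem 4.3). An asymptotically optimal algorithm needs no more batches than this in total (Theorem 4.4).

**Table 1.** Comparison with earlier results. The first row assumes $n\delta=O(1)$.

| Quantity | Earlier results | This paper |
|---|---|---|
| Expected batches after converting (2) | Not controlled by the general conversions [4, 5] | $\Theta(\bar B\log^*\bar N)$ in the worst case |
| Pulls and visits of an inferior arm | A doubling check suffices [11] | Exact frontier $\kappa=v(e^{(1-2\delta)/v}-1)$ |
| Batches at fixed $\delta$ under asymptotic optimality | $O(\log(1/\Delta_2))$ [11] | $\Theta(\log^*(1/\Delta_2))$ |

## 2 Related Work

Chen and Li [5] convert conditional sample bounds into expected ones by simulating copies of an algorithm in parallel at geometrically decreasing speeds. Balagopalan et al. [4] prove that successive elimination and KL-LUCB can run forever. Their meta-algorithm obtains an exponential stopping tail at a logarithmic cost in pulls. Both constructions are related to restart strategies for Las Vegas algorithms [16], and neither controls batches. Our conversion builds on the parallel simulation of [5].

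Tao et al. [17] prove that near-optimal sample complexity requires $\Omega(\log\Delta_2^{-1}/\log\log\Delta_2^{-1})$ batches. Tuynman and Degenne [18] give an instance-dependent version, and Jin, Zhang and Zhou [12] give instance-dependent upper bounds. These lower bounds are larger than Theorem 4.3, but they assume a sample bound that is uniform over instances. They neither separate conditional from expected guarantees nor concern individual arms. The $\log^*n$ of Agarwal et al. [1] comes from the number of arms, whereas ours appears with two arms. The optimal total sample complexity without batch constraints is studied in [2]. We do not try to improve it.

Our pull bound is an analogue of the Lai–Robbins bound [15], with $\Delta_2^{-2}$ in place of the horizon, and it uses their change of measure. The analysis at a tie and the factor $1-2\delta$ go back to Farrell [7]. Our checking algorithm combines successive elimination [6], the check of [11] and the test of KL-UCB [8]. Geometric epochs appear in UCB2 [3], and the randomly shifted grid comes from randomized search [13].

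## 3 Making Any Guarantee Unconditional

### 3.1 Reward Distribution and Definitions

Rewards come from a known, non-degenerate one-parameter exponential family supported in $[0,1]$, with densities proportional to $e^{\theta x}$ for $\theta\in\mathbb R$. Bernoulli rewards are an example. The possible means form an open interval $I$. Batches are finite and nonempty, and $\bar N,\bar B\ge1$.

An algorithm is *$\delta$-correct* if, on every instance, it returns a wrong arm with probability at most $\delta$. It is *proper* if in addition $\mathbb E[N]<\infty$ on every instance. Logarithms are natural unless a base is shown, and $\log^*x$ is the number of logarithms needed to bring $x$ to at most $1$. We put $\Lambda_r(\delta)=\log(5nr^2/\delta)$.

### 3.2 The Proposed Conversion

Let $\mathcal A$ satisfy (2). The *request* of a running algorithm is the total number of pulls that it will have made after its next batch. It is known before that batch is executed.

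**Committees.** Let $M$ be a multiple of $8$. A committee of size $M$ begins with a dummy batch of $M$ pulls and then manages $M$ independent copies of $\mathcal A$. While fewer than $M/2$ copies have stopped, it selects the $M/4$ running copies with the smallest requests and executes their next batches together. At the end it returns the most frequent output.

We use sizes $M_{g+1}=8\lceil e^{cM_g/2}\rceil$ and weights $\omega_g=2^{g+1}M_g$. Here $c$ is the constant of Lemma A.1, and $M_1$ is a sufficiently large universal multiple of $8$.

---

**Algorithm 1: Conversion of $\mathcal A$**

Repeat the following *phase* until some committee has returned, and then output its answer.

1. Let $x_g$ be the request of committee $g$ divided by $M_g$. Thus $x_g=1$ if it has not started.
2. Set the budget $\tau=\min_g\big(\omega_g\max_{h\ge g}x_h\big)$.
3. In parallel, run each committee $g$ until it returns or its request exceeds $\tau/2^g$.

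Each committee has a buffer of unused rewards, from which its batches are served whenever possible. Otherwise we pull the missing rewards, together with enough others to leave $\lfloor\tau/(2^gn)\rfloor$ rewards of every arm in its buffer.

---

**Purpose.** A large request is evidence that $\bar N(\boldsymbol\mu)$ is large, and larger committees give more reliable evidence. The budget grows only as far as this evidence supports. Since the sizes grow like a tower, only about $\log^*\bar N$ committees ever start. The buffers prevent a failed committee from wasting many small batches.

### 3.3 Theoretical Guarantees of the Conversion

**Theorem 3.1 (Conversion).** *Let $\delta\le1/16$ and let $\mathcal A$ satisfy (2). Algorithm 1, which knows neither $\bar N$ nor $\bar B$, is $\delta$-correct. For a universal constant $C$ and every instance,*

$$\mathbb E_{\boldsymbol\mu}[N]\le C\bar N(\boldsymbol\mu),\qquad \mathbb E_{\boldsymbol\mu}[B]\le C(1+n\delta)\,\bar B(\boldsymbol\mu)\big(1+\log^*\bar N(\boldsymbol\mu)\big).$$

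**Theorem 3.2 (The factor is necessary).** *Consider two Bernoulli arms and fix $\delta$. For every $K\ge4$ there is an elimination algorithm that satisfies (2) with*

$$\bar B(\boldsymbol\mu)=\min\{l\ge1:K^{-l}\le\Delta_2\},\qquad \bar N(\boldsymbol\mu)=20K^{2\bar B(\boldsymbol\mu)}\Lambda_{\bar B(\boldsymbol\mu)}(\delta).$$

*Suppose that a $\delta$-correct algorithm has $\mathbb E[N]\le\gamma\bar N$ on every instance. Then for every integer $k\ge2$, the instance $\boldsymbol\mu=(1/2,\,1/2-K^{-k})$ has $\bar B(\boldsymbol\mu)=k$ and*

$$\mathbb E_{\boldsymbol\mu}[B]\ge(1-2\delta)(k-1)\log^*\bar N(\boldsymbol\mu)-C,$$

*where $C$ depends on $k,\gamma,\delta$ but not on $K$.*

**Remark 3.3.** Letting $K\to\infty$ shows that no method preserves both complexities up to constants, even if it is tailored to the given algorithm. The factor $1+n\delta$ in Theorem 3.1 is harmless for algorithms whose bounds depend on $\delta$ through $\log(n/\delta)$, since they can be run at level $\delta/n$.

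## 4 The Exact Price of Checking an Inferior Arm

A *tie* is a vector $\boldsymbol\nu\in I^n$ with $\nu_1=\nu_2>\nu_i$ for all $i\ge3$. Let $\boldsymbol\nu^\Delta$ be the instance obtained by lowering $\nu_2$ by $\Delta$. For an arm $i\ge3$ and a fixed $\delta$, define

$$\kappa(\Delta)=\frac{d(\nu_i,\nu_1)\,\mathbb E_{\boldsymbol\nu^\Delta}[N_i]}{\log\Delta^{-2}},\qquad v(\Delta)=\frac{\mathbb E_{\boldsymbol\nu^\Delta}[R_i]}{\log\log\Delta^{-2}}.$$

The gap of arm $i$ does not depend on $\Delta$. On its good event, plain successive elimination therefore pulls this arm a bounded number of times as $\Delta\to0$.

### 4.1 The Proposed Checking Algorithm

---

**Algorithm 2: Elimination with an Optimal Check**

**Input:** $\delta$, $\rho>1$ and $\xi\in(0,1/2]$. Put $\delta'=\xi\delta$, $L=\log(1/\delta')$, $\epsilon=L^{-1/8}$ and $m_0=\lceil\sqrt L\rceil$. For $r,k\ge1$, put $\epsilon_r=2^{-r}$, $m_r=\lceil32\cdot4^r\Lambda_r(\delta')\rceil$ and $\beta_k=(k+2\sqrt k)\log4$.

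*Stage I (skipped if $L<n$).*

1. Pull every arm $m_0$ times, obtaining means $\hat\mu_i$ and a leader $\hat\imath$. If its lead is less than $4\epsilon$, go to Stage II.
2. Set $b_{\hat\imath}=\hat\mu_{\hat\imath}-\epsilon$, and $b_i=\hat\mu_i+\epsilon$ for $i\ne\hat\imath$. Draw $\lceil w_i^*(\boldsymbol b)T^*(\boldsymbol b)L\rceil+m_0$ new rewards of each arm $i$. Return $\hat\imath$ if its new mean is at least $b_{\hat\imath}$ and the new mean of every other arm $i$ is at most $b_i$.

*Stage II.* Draw $U$ uniformly from $[0,1)$ and form the grid $\{\rho^{l+U}:l\in\mathbb Z\}$. Toss a coin with heads probability $2(1-2\xi)\delta$. Let $S=[n]$ be the active set. For rounds $r=1,2,\dots$:

3. In one batch, draw $m_r$ new rewards of each $i\in S$, with mean $\hat p_i^r$. In the same batch, extend a separate *check sample* of each $i\notin S$ to $\lceil s_i\rceil$ rewards, with mean $\bar X_i$. Let $\hat p^r=\max_{i\in S}\hat p_i^r$.
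4. For each $i\notin S$, let $j$ be the round in which it was eliminated and let $k=r-j$.
   - (Alarm.) If $\bar X_i>\hat p^r-\epsilon_j/2$, return $i$.
   - (Growth.) Otherwise, if $s_i\,d\big(\bar X_i,\ \hat p^r-2^{-k/2}\epsilon_j/4\big)<\beta_k$, set $s_i\leftarrow\rho s_i$.
5. Remove from $S$ every $i$ with $\hat p_i^r<\hat p^r-\epsilon_r$, and set its $s_i$ to the least grid point that is at least $m_r$.
6. If $|S|=1$, or if $|S|=2$ and the coin shows heads, return a uniformly random arm of $S$.

---

**Stage I: Asymptotic test.** This is a shortened form of the first three stages of Tri-BBAI [11].

**Purpose.** It supplies asymptotic optimality as $\delta\to0$. For fixed $\delta$, its cost stays bounded as $\Delta_2\to0$.

**Stage II: Elimination and checking.** The check sample of an eliminated arm moves one step up the grid whenever the evidence against that arm is below $\beta_k$.

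**Purpose.** A mistaken elimination that goes unnoticed for $k$ rounds multiplies the cost by about $4^k$. The threshold $\beta_k$ makes this slightly less likely than $4^{-k}$. The ratio $\rho$ trades pulls against visits. The coin spends the unused error probability on guessing between the last two arms.

### 4.2 Theoretical Guarantees and Matching Lower Bounds

**Theorem 4.1 (Upper bounds).** *Algorithm 2 has the following properties, where $C$ depends only on $\rho$ and $\xi$.*

1. *It is $\delta$-correct, and on every instance*
$$\mathbb E[N]\le C\sum_{i>1}\Delta_i^{-2}\log\frac{n\log(e/\Delta_i)}{\delta},\qquad\mathbb E[B]\le\log_2(1/\Delta_2)+C.$$
2. *It is asymptotically optimal, and $\mathbb E[B]\to2$ as $\delta\to0$.*
3. *For every $\delta$, tie $\boldsymbol\nu$ and arm $i\ge3$, with $q'=1-2\delta+4\xi\delta$,*
$$\limsup_{\Delta\to0}\kappa(\Delta)\le q'\,\frac{\rho-1}{\log\rho},\qquad\limsup_{\Delta\to0}v(\Delta)\le\frac{q'}{\log\rho}.$$

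**Theorem 4.2 (Pulls versus visits).** *Fix a proper algorithm, a tie and an arm $i\ge3$. Then $\liminf_{\Delta\to0}\kappa(\Delta)\ge1-2\delta$. Moreover, $\kappa=\limsup_{\Delta\to0}\kappa(\Delta)$ and $v=\liminf_{\Delta\to0}v(\Delta)$ satisfy*

$$\kappa\ge v\big(e^{(1-2\delta)/v}-1\big).\tag{3}$$

*The right side is read as $\infty$ for $v=0$ and as $1-2\delta$ for $v=\infty$.*

Taking $\rho=e^{(1-2\delta)/v}$ and $\xi\to0$ in Theorem 4.1 approaches any point of the curve in (3). Hence this curve is the exact frontier. The doubling used in [11] corresponds to $\rho=2$. Reaching the smallest pull constant requires $\omega(\log\log\Delta^{-2})$ visits.

The next two results describe the other extreme, where pulls are limited only by properness.

**Theorem 4.3 (Minimum number of visits).** *Fix a tie $\boldsymbol\nu$, any arm $i\in[n]$, and an instance $\boldsymbol\lambda$ obtained by raising $\nu_i$ above $\nu_1$. There are constants $C,\Delta_0>0$, depending only on these data and the reward family, such that every proper algorithm satisfies, for $\Delta\le\Delta_0$,*

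$$\mathbb E_{\boldsymbol\nu^\Delta}[B]\ge\mathbb E_{\boldsymbol\nu^\Delta}[R_i]\ge(1-2\delta)\big(\log^*(1/\Delta)-\log^*\mathbb E_{\boldsymbol\lambda}[N]\big)-C.$$

**Theorem 4.4 (Attainment).** *There is a proper, asymptotically optimal algorithm such that, for a universal constant $C$, every $\delta$ and every instance,*

$$\mathbb E[B]\le\big(\log^*(1/\Delta_2)-\log^*(1/\delta)\big)_++C.$$

**Remark 4.5.** An asymptotically optimal algorithm has $\mathbb E_{\boldsymbol\lambda}[N]\le1/\delta$ for all small $\delta$. The last two theorems then match up to the factor $1-2\delta$ and an additive constant. There is no conflict with Tri-BBAI, whose correctness is proved only for $\delta$ below an instance-dependent threshold.

## 5 Conclusion, Limitations, and Future Work

Turning a conditional guarantee into an expected one costs a constant factor in pulls and, in the worst case, an iterated logarithm in batches. Some check of eliminated arms is unavoidable, and (3) gives its exact price near a two-way tie.

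We do not know whether the factor $1+n\delta$ in Theorem 3.1 can be removed. The example in Theorem 3.2 uses a coarse grid, and particular guarantees, such as that of Opt-BBAI, incur no loss in order. The algorithm of Theorem 4.4 minimizes batches and can make very many pulls at finite confidence. The exact frontier near a tie of three or more arms remains open.

# Appendix

## Notations and Standard Facts

We run an algorithm on an independent seed and a table whose row $i$ lists the successive rewards of arm $i$. This also defines its run on a tie. Let $t_k$ be the number of pulls in the first $k$ batches. For real $t\ge0$, let $N_i(t)$ and $R_i(t)$ count the pulls and visits of arm $i$ in the batches with $t_k\le t$. These quantities depend only on the seed and the first $\lfloor t\rfloor$ columns. Constants $C$ may change from line to line.

We extend $d(\cdot,y)$ to the endpoints of $I$ by taking limits. Let $\bar X_s$ be the mean of $s$ rewards with mean $\mu$. We use the following facts.

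- **(F1) Hoeffding's inequality.** We have $\mathbb P(\exists s\ge m:\bar X_s\ge\mu+x)\le e^{-2mx^2}$, and likewise for the lower tail. A difference of two independent means of $m$ rewards exceeds its expectation by $x$ with probability at most $e^{-mx^2}$.
- **(F2) Chernoff's inequality.** For $x\le\mu$, $\mathbb P(\bar X_m\le x)\le e^{-md(x,\mu)}$, and likewise for the upper tail. Hence $\mathbb P(\bar X_m\le\mu,\ md(\bar X_m,\mu)\ge\beta)\le e^{-\beta}$.
- **(F3) Divergence.** The divergence $d(x,y)$ grows as either argument moves away from the other, and $d(x,y)\ge2(x-y)^2$. On compact subsets of $I$ it is $O((x-y)^2)$. By Pinsker's inequality, the laws of the first $\lfloor t\rfloor$ columns under $\boldsymbol\nu$ and $\boldsymbol\nu^\Delta$ are therefore within total variation distance $O(\Delta\sqrt t)$ for small $\Delta$.
- **(F4) Iterated logarithm.** For $x,y\ge0$, we have $\log^*x\le x$. Both $\log^*(x+y)$ and $\log^*(xy)$ are at most $1+\log^*x+\log^*y$, because $x+y$ and $xy$ are at most $e^{\max(x,y)}$.

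## A Proof of Theorems in Section 3

### A.1 Proof of Theorem 3.1

Fix an instance and drop it from the notation. We need the following lemma.

**Lemma A.1.** *There is a universal $c\in(0,1)$ with the following property. If $\delta\le1/16$ and $M\ge2/c$, then with probability at least $1-\delta e^{-cM}$ a committee of size $M$, run to completion, returns the best arm within $2M\bar N$ pulls and $9\bar B$ batches.*

Give each committee its own table, so that buffering does not alter its run. Call a committee *successful* if the event of Lemma A.1 holds for it. Let $G$ be the least index such that all committees $g\ge G$ are successful. For large $M_1$ we have $\mathbb P(G>g)\le2\delta e^{-cM_g}$ for all $g\ge1$. Since $\omega_{g+1}\le2^{g+6}e^{cM_g/2}$,

$$\mathbb E[\omega_G\mathbf 1\{G>1\}]\le\sum_{g\ge1}2\delta e^{-cM_g}\omega_{g+1}\le C\delta.\tag{4}$$

**Correctness.** A wrong output requires $G>1$, which has probability at most $\delta$.

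**Sample complexity.** At all times, $x_h\le2\bar N$ for $h\ge G$. Hence $\tau\le2\omega_G\bar N$. After a phase without a return, $M_gx_g>\tau/2^g$ for every $g$, so the next budget is at least $2\tau$. The algorithm therefore stops.

Including its buffer, committee $g$ accounts for at most $2\tau/2^g$ pulls, where $\tau$ is the last budget. Thus $N\le4\omega_G\bar N$, and (4) gives $\mathbb E[N]\le C\bar N$.

**Batch complexity.** For large $M_1$, the numbers $y_g=cM_g/4$ satisfy $y_{g+1}\ge e^{y_g}$, so $\log^*M_g\ge g-1$. A committee starts only if $M_g\le\tau$. Hence at most $\Gamma=1+\log^*(2\omega_G\bar N)$ committees start.

If $G=1$, every actual batch serves a batch of a successful committee. So $B\le9\bar B\Gamma\le C\bar B(1+\log^*\bar N)$.

Now let $G>1$. Between two refills of its buffer in one phase, committee $g$ consumes more than $\tau/(2^gn)$ rewards, counting the batch that causes the second refill. It therefore needs at most $n$ actual batches in that phase. The committees run in parallel, so the whole phase takes at most $n$ batches. We count phases according to a minimizer $g$ in Step 2.

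- Suppose $g\ge G$. Since $M_gx_g\le\tau/2^{g+1}$, the successful committee $g$ executes one of its batches. There are at most $9\bar B\Gamma$ such phases.
- Suppose $g<G$. Then $\tau\ge x_G$. Budgets at least double, so within $\lceil\log_2\omega_G\rceil$ further phases, committee $G$ executes a batch or the algorithm stops. There are at most $(9\bar B+1)(2+\log_2\omega_G)$ such phases.

By (F4), $B\le Cn\omega_G\bar B(1+\log^*\bar N)$ on $\{G>1\}$. Taking expectations and using (4) completes the proof. ∎

### A.2 Proof of Theorem 3.2

All our lower bounds rest on the next two lemmas.

**Lemma A.2.** *A $\delta$-correct algorithm satisfies $\mathbb P_{\boldsymbol\nu}(N=\infty)\ge1-2\delta$ at every tie $\boldsymbol\nu$.*

**Lemma A.3.** *Let $\boldsymbol\lambda$ be obtained from a tie $\boldsymbol\nu$ by raising $\nu_i$ to $y>\nu_1$, and suppose that $\mathbb E_{\boldsymbol\lambda}[N]<\infty$. Let $\ell$ be the log-likelihood ratio of one reward, for mean $\nu_i$ against mean $y$. For $\alpha\in(0,1]$, put $a=\alpha^{-1}\log\mathbb E_{\nu_i}[e^{\alpha\ell}]>0$. There is a random variable $Y\ge1$ with*

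$$\mathbb E_{\boldsymbol\nu}[Y]\le1+1/\alpha+\log(1+a\,\mathbb E_{\boldsymbol\lambda}[N])$$

*such that, $\mathbb P_{\boldsymbol\nu}$-almost surely on $\{N=\infty\}$, for all $0\le s<t$,*

$$aN_i(t)\ge\log(at)-Y,\tag{5}$$

$$R_i(t)-R_i(s)\ge\log^*(at)-\log^*(as+2Y)-1.\tag{6}$$

**The conditional algorithm.** In round $l$, draw $\lceil8K^{2l}\Lambda_l(\delta)\rceil$ new rewards of each arm. Return the leader if its lead is at least $K^{-l}/2$. By (F1) and a union bound, with probability at least $1-\delta$, both errors in every round $l$ are smaller than $K^{-l}/4$. On this event the worse arm is never returned, and the algorithm stops by round $\bar B$. Summing the round lengths gives at most $\bar N$ pulls.

**The lower bound.** Let $\boldsymbol\nu=(1/2,1/2)$. For $l=1,\dots,k-1$, apply Lemma A.3 with $i=1$, $\alpha=1$ and $y=1/2+K^{-l}$. Then

$$a_l=-\log(1-4K^{-2l})\in[4K^{-2l},8K^{-2l}].$$

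The assumed sample bound gives $\mathbb E_{\boldsymbol\nu}[Y_l]\le2+\log(1+160\gamma\Lambda_k(\delta))$, which does not depend on $K$. On $\{N=\infty\}$, inequality (6) gives

$$R_1(K^{2l+1})-R_1(K^{2l})\ge\log^*K-9-2Y_l.$$

These time intervals are disjoint. Put $R'=\min\{R_1(K^{2k-1}),\,k\log^*K\}$. Summing over $l$ and using Lemma A.2,

$$\mathbb E_{\boldsymbol\nu}[R']\ge(1-2\delta)(k-1)\log^*K-C.$$

By (F3), replacing $\boldsymbol\nu$ with $\boldsymbol\mu$ changes this expectation by $O(K^{-1/2}k\log^*K)\le C$. Finally, $B\ge R'$ and $\log^*\bar N(\boldsymbol\mu)\le\log^*K+C$. ∎

## B Proof of Theorems in Section 4

### B.1 Proof of Theorem 4.1

Write $\Lambda_r=\Lambda_r(\delta')$. The first lemma covers Stage I.

**Lemma B.1.** *Stage I returns a wrong arm with probability at most $\delta'$. It makes at most $CnL^{5/4}$ pulls, and at most $CL\sum_{i>1}\Delta_i^{-2}$ in expectation. On a fixed instance, as $\delta'\to0$, it returns with probability at least $1-4ne^{-L^{1/4}/2}$ and makes at most $(T^*(\boldsymbol\mu)+o(1))L$ expected pulls.*

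For Stage II, we first consider the run in which the coin shows tails. The run with heads is an initial segment of it. Let $J$ be the number of rounds, and let $J_i$ be the last round in which arm $i$ is active. Put $r_i=\lceil\log_2(2/\Delta_i)\rceil$ for $i>1$, and $r_1=r_2$.

**Lemma B.2.** *On every instance there is an integer random variable $V\ge0$ such that $J\le r_2+V$, $J_i\le r_i+V$ for all $i$, and $\mathbb E[4^V(1+V)^2]\le C$, where $C$ depends only on $\rho$.*

**Correctness.** Consider the event on which both of the following hold:

- In every round $r$, every active arm has $|\hat p_i^r-\mu_i|\le\epsilon_r/8$.
- All check means of an arm $i$ eliminated in round $j$ are at most $\mu_i+\epsilon_j/8$.

By (F1), this event fails with probability at most $2n\sum_re^{-\Lambda_r}+ne^{-\Lambda_1}\le\delta'$. On it, arm 1 is never eliminated, and an arm eliminated in round $j$ has $\mu_i<\mu_1-3\epsilon_j/4$. In each later round $r$,

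$$\bar X_i<\mu_1-5\epsilon_j/8\le\hat p^r-\epsilon_j/2,$$

so there is no alarm. An error then requires heads and a wrong guess, which has probability at most $(1-2\xi)\delta$. The total error probability is at most $2\delta'+(1-2\xi)\delta=\delta$.

**Sample and batch complexity.** In the growth test, the second argument of $d$ is below $\hat p^r$ and exceeds $\bar X_i$ by at least $\epsilon_j/4$. In particular, it lies in $I$. By (F3), growth requires $s_i<8\cdot4^j\beta_k\le40\cdot4^jk$. Hence, after round $r$,

$$s_i\le\rho\max\{m_j,\ 40\cdot4^j(r-j)\}.\tag{7}$$

The pulls of arm $i$ in Stage II are therefore at most

$$C4^{J_i}(\Lambda_{J_i}+J-J_i)\le C4^V(1+V)\,4^{r_i}(\Lambda_{r_i}+r_2-r_i).\tag{8}$$

Here we used Lemma B.2 and the fact that $j\mapsto4^j(\Lambda_j+r_2+V-j)$ increases for $j\le r_2+V$. Also,

$$4^{r_i}(r_2-r_i)\le4^{r_i}\log_4n+4^{r_2}/n.$$

Take expectations in (8), sum over $i$ and add Stage I. This gives the sample bound. The batch bound follows from $B\le2+r_2+V$, which proves part 1.

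On a fixed instance, Stage II costs $O(L)$ expected pulls and $O(1)$ expected batches when it is entered. By Lemma B.1, it is entered with probability $o(1)$ as $\delta\to0$. This proves part 2.

**Visits near a tie.** Fix $\delta$ and consider $\boldsymbol\nu^\Delta$ as $\Delta\to0$. Stage I has bounded cost, and $r_l$ is constant for $l\ge3$.

With heads, Stage II ends by round $\max_{l\ge3}r_l+V$. By (7) and Lemma B.2, its expected cost is bounded. Tails has probability $q'$, so it remains to prove the two bounds for the tails run without the factor $q'$.

By (7), $s_i/m_j\le2\rho J$. Hence arm $i$ receives at most $J_i+2+\log_\rho(2J)$ visits. By Jensen's inequality, the expectation of this number is at most

$$\log_\rho r_2+O(1)=\frac{\log\log\Delta^{-2}}{\log\rho}+O(1).$$

**Pulls near a tie.** Fix $\eta>0$ and put $x=(1+\eta)\log(\Delta^{-2})/d(\nu_i,\nu_1)$. Let $x^+$ be the least grid point that is at least $x$. Since $\log_\rho(x^+/x)$ is uniform on $[0,1)$,

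$$\mathbb E[x^+]=x\,\frac{\rho-1}{\log\rho}.$$

Choose integers $h=h(\Delta)\to\infty$ with $4^{3h}=o(x)$. Let $\mathcal E$ be the event on which the following three statements hold:

- $V\le h$.
- Every check mean of arm $i$ based on at least $x$ rewards is at most $\nu_i+x^{-1/4}$.
- $\hat p_1^r\ge\nu_1-2^{-h}$ in every round $r\ge3h$ in which arm 1 is active.

By Lemma B.2 and (F1), $\mathbb P(\mathcal E)\to1$. On $\mathcal E$ and for small $\Delta$, we have $J_l\le2h$ for every $l\ge3$. So arm $i$ receives $o(x)$ pulls while active, and (7) gives $s_i=o(x)$ before round $3h$.

In every round $r\ge3h$, the active set is $\{1,2\}$ and $k\ge h$. If $s_i\ge x$ in such a round, the statistic in the growth test is at least

$$x\,d\big(\nu_i+o(1),\nu_1-o(1)\big)=(1+\eta-o(1))\log\Delta^{-2}.$$

This exceeds $\beta_{r_2+h}=(1+o(1))\log\Delta^{-2}$, so $s_i$ does not grow. Thus $N_i\le x^++o(x)$ on $\mathcal E$.

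Outside $\mathcal E$, (8) gives $N_i=O(x)\,4^V(1+V)$. The variables $4^V(1+V)$ are uniformly integrable by Lemma B.2, so this event contributes $o(x)$ to the expectation. Letting $\eta\to0$ proves part 3. ∎

### B.2 Proof of Theorem 4.2

Put $q=1-2\delta$ and $d_i=d(\nu_i,\nu_1)$.

**Transfer from the tie.** For large real $t$, put $\Delta(t)=t^{-1/2}/\log t$. This function decreases continuously to $0$, and $\log\Delta(t)^{-2}\sim\log t$. Let $Q_t$ be the likelihood ratio of $\boldsymbol\nu^{\Delta(t)}$ against $\boldsymbol\nu$ on the first $\lfloor t\rfloor$ columns. If $\theta$ and $\theta_t$ are the two natural parameters of arm 2, and $X_{2,j}$ are its rewards, then

$$\log Q_t=(\theta_t-\theta)\sum_{j\le t}(X_{2,j}-\nu_2)-\lfloor t\rfloor\,d(\nu_2,\nu_2-\Delta(t)).$$

We have $\theta_t-\theta=O(\Delta(t))$. The law of the iterated logarithm and (F3) give $Q_t\to1$ almost surely under $\boldsymbol\nu$.

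Fix $\eta\in(0,q)$. In Lemma A.3, $a\to d(\nu_i,y)$ as $\alpha\to0$, so we can choose $y$ and $\alpha$ with $a\le(1+\eta)d_i$. By (5) and Lemma A.2, there are a number $t_*>e$ and an event $\mathcal G$ with $\mathbb P_{\boldsymbol\nu}(\mathcal G)\ge q-\eta$ on which, for all $t\ge t_*$,

$$Q_t\ge1-\eta\qquad\text{and}\qquad d_iN_i(t)\ge(1-\eta)\log t.$$

For these $t$, a change of measure gives

$$\mathbb E_{\boldsymbol\nu^{\Delta(t)}}[N_i]\ge(1-\eta)\,\mathbb E_{\boldsymbol\nu}[N_i(t)\mathbf 1_{\mathcal G}],\qquad\mathbb E_{\boldsymbol\nu^{\Delta(t)}}[R_i]\ge(1-\eta)\,\mathbb E_{\boldsymbol\nu}[R_i(t)\mathbf 1_{\mathcal G}].\tag{9}$$

The first inequality yields $\liminf\kappa(\Delta)\ge(1-\eta)^2(q-\eta)$. Letting $\eta\to0$ proves the first claim.

**Averaging over scales.** We may now assume that $\kappa$ and $v$ are finite. Put $f(u)=d_iN_i(\exp e^u)$ and $u_0=\log\log t_*$. On $[u_0,u_1)$, the function $f$ is a step function with at most $1+R_i(\exp e^{u_1})$ pieces.

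On $\mathcal G$ we have $f(u)\ge(1-\eta)e^u$. So the value of $f$ on a piece $[u',u'')$ is at least $(1-\eta)e^{u''}$, and

$$\int_{u'}^{u''}f(u)e^{-u}\,du\ge(1-\eta)\big(e^{u''-u'}-1\big).$$

For any $h>0$, convexity gives $e^z-1\ge e^hz-c_h$ for all $z$, where $c_h=he^h-e^h+1>0$. Summing over the pieces, on $\mathcal G$,

$$\int_{u_0}^{u_1}f(u)e^{-u}\,du\ge(1-\eta)\Big(e^h(u_1-u_0)-c_h\big(1+R_i(\exp e^{u_1})\big)\Big).$$

Take expectations on $\mathcal G$ and divide by $u_1$. Let $u_1\to\infty$ along a sequence on which $v(\Delta(\exp e^{u_1}))\to v$. By (9),

$$\frac{\kappa}{1-\eta}\ge(1-\eta)e^h(q-\eta)-c_hv.$$

Letting $\eta\to0$ gives $\kappa\ge e^hq-c_hv$. For $v>0$, the choice $h=q/v$ gives (3). For $v=0$, let $h\to\infty$. ∎

### B.3 Proof of Theorem 4.3

Apply Lemma A.3 with $\alpha=1$, and put $\bar y=\mathbb E_{\boldsymbol\nu}[Y]$. By (F4),

$$\log^*(2Y)\le1+\log^*(2\bar y)+Y/\bar y\le\log^*\mathbb E_{\boldsymbol\lambda}[N]+C+Y/\bar y.$$

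Also $\log^*(at)\ge\log^*t-C$. Let $t=1/\Delta$ and $R'=\min\{R_i(t),\log^*t\}$. By (6) with $s=0$, on $\{N=\infty\}$,

$$R'\ge\log^*t-\log^*\mathbb E_{\boldsymbol\lambda}[N]-C-Y/\bar y.$$

The theorem is trivial if $\log^*t<\log^*\mathbb E_{\boldsymbol\lambda}[N]$. Otherwise, Lemma A.2 gives

$$\mathbb E_{\boldsymbol\nu}[R']\ge(1-2\delta)\big(\log^*t-\log^*\mathbb E_{\boldsymbol\lambda}[N]\big)-C.$$

By (F3), passing to $\boldsymbol\nu^\Delta$ changes this expectation by $O(\sqrt\Delta\log^*(1/\Delta))\le C$. Since $B\ge R_i\ge R'$, the claim follows. ∎

### B.4 Proof of Theorem 4.4

Run Stage I of Algorithm 2 with $\delta'=\delta/2$, and write $\Lambda_r=\Lambda_r(\delta')$. If it does not return, put $z_1=\Lambda_1$ and $z_{r+1}=e^{z_r}$. In round $r$, draw $\lceil\Lambda_rz_r^2\rceil$ new rewards of every arm. Return the leader if its lead exceeds $2/z_r$.

**Correctness.** A wrong return in round $r$ requires an estimation error above $1/z_r$. By (F1), these errors have total probability at most $2n\sum_re^{-2\Lambda_r}\le\delta'$. Stage I contributes at most another $\delta'$.

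**Batch complexity.** Let $r_0$ be the first round with $z_r\ge4/\Delta_2$. We have $\log^*z_1\ge\log^*(1/\delta)-1$ and $\log^*z_{r+1}=\log^*z_r+1$. Hence

$$r_0\le\big(\log^*(1/\Delta_2)-\log^*(1/\delta)\big)_++C.$$

Continuing past a round $r\ge r_0$ requires that arm 1 leads some other arm by at most $\Delta_2/2$. By (F1), this has probability at most

$$n\exp(-\Lambda_rz_r^2\Delta_2^2/4)\le\exp(-z_r^2\Delta_2^2/8).$$

Since $z_{r+1}\ge2z_r$, these probabilities sum to at most $1$. Thus $\mathbb E[B]\le r_0+3$.

**Sample complexity.** As $\Lambda_r\le z_r$, round $r+1$ makes at most $2ne^{3z_r}$ pulls. The rounds after $r_0$ therefore cost at most $2n\sum_r\exp(3z_r-z_r^2\Delta_2^2/8)$ in expectation. This is finite, and bounded in $\delta$ on a fixed instance, so the algorithm is proper.

For small $\delta$ we have $r_0=1$, and the rounds cost $O(L^3)$ expected pulls when they are entered. By Lemma B.1, they are entered with probability $o(L^{-3})$. Asymptotic optimality follows. ∎

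## C Proof of Supporting Lemmas

### C.1 Proof of Lemma A.1

Call a copy *good* if, run to completion, it satisfies the event in (2). Let $\mathrm{kl}$ be the Bernoulli divergence, and put

$$c=\inf_{0<\delta\le1/16}\frac{\mathrm{kl}(1/8,\delta)}{\log(1/\delta)}.$$

The ratio is positive and continuous, and it tends to $1/8$ as $\delta\to0$. Hence $0<c\le1/8$. By Chernoff's bound, the probability that at least $M/8$ copies are not good is at most $\delta^{cM}\le\delta e^{-cM}$.

Suppose that fewer than $M/8$ copies are not good. While the committee runs, more than $3M/8$ running copies are good, and their requests are at most $\bar N$. So all selected requests are at most $\bar N$, and the committee makes at most $M+M\bar N\le2M\bar N$ pulls.

Each batch after the first advances more than $M/8$ good copies. The good copies have at most $M\bar B$ batches in total, so the committee uses at most $1+8\bar B\le9\bar B$ batches. At the end, most of the stopped copies are good, so the output is correct. ∎

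### C.2 Proof of Lemma A.2

Fix $t$. The event that the algorithm stops within $t$ pulls and returns an arm other than 1 has probability at most $\delta$ under $\boldsymbol\nu^\Delta$. Letting $\Delta\to0$ in (F3) gives the same bound under $\boldsymbol\nu$. The same argument applies with arms 1 and 2 exchanged. Every output differs from 1 or from 2, so $\mathbb P_{\boldsymbol\nu}(N\le t)\le2\delta$. Let $t\to\infty$. ∎

### C.3 Proof of Lemma A.3

Let $\ell_m$ be the sum of $\ell$ over the first $m$ rewards of arm $i$. Let $u_{k+1}$ be the size of batch $k+1$, or $0$ if there is no such batch. This size is determined by the first $k$ batches, which contain finitely many pulls. Their likelihood ratio, for $\boldsymbol\lambda$ against $\boldsymbol\nu$, is $\exp(-\ell_{N_i(t_k)})$. Hence

$$W=\sum_{k\ge0}u_{k+1}\exp(-\ell_{N_i(t_k)})\qquad\text{satisfies}\qquad\mathbb E_{\boldsymbol\nu}[W]=\mathbb E_{\boldsymbol\lambda}[N].$$

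Put $Z=\sup_{m\ge0}(\ell_m-am)$. Under $\boldsymbol\nu$, the process $\exp(\alpha(\ell_m-am))$ is a martingale with mean one. Ville's inequality gives $\mathbb P_{\boldsymbol\nu}(Z\ge z)\le e^{-\alpha z}$, so $\mathbb E_{\boldsymbol\nu}[Z]\le1/\alpha$. Define

$$Y=1+Z+\log(1+aW).$$

Jensen's inequality gives the stated bound on $\mathbb E_{\boldsymbol\nu}[Y]$.

Work on $\{N=\infty\}$. For $j\le k$ we have $\ell_{N_i(t_j)}\le aN_i(t_k)+Z$. Therefore

$$at_{k+1}=a\sum_{j\le k}u_{j+1}\le aW\exp(aN_i(t_k)+Z)\le\exp(aN_i(t_k)+Y).\tag{10}$$

Choosing $k$ with $t_k\le t<t_{k+1}$ gives (5).

For (6), let $r=R_i(t)-R_i(s)$ and $z_0=aN_i(s)\le as$. For $1\le l\le r$, let $z_l$ be $a$ times the pull count of arm $i$ after the $l$-th of these visits. Put $z_{r+1}=at$. By (10) and (5), $z_{l+1}\le e^{z_l+Y}$ for $0\le l\le r$.

Since $Y\ge1$, we have $e^Y(e^Y-1)\ge2Y$, and so $z_{l+1}+2Y\le e^{z_l+2Y}$. Each step thus raises $\log^*(z_l+2Y)$ by at most one. It follows that $\log^*(at)\le r+1+\log^*(as+2Y)$. ∎

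### C.4 Proof of Lemma B.1

Suppose that Step 2 is reached. Then $\boldsymbol b\in I^n$ has best arm $\hat\imath$ and gaps $g_i\ge2\epsilon$. Let $T_i$ be the number of new rewards of arm $i$.

**Error.** Suppose that $\hat\imath\ne1$. Obtain $\boldsymbol\lambda$ from $\boldsymbol b$ by setting $\lambda_{\hat\imath}=\min(b_{\hat\imath},\mu_{\hat\imath})$ and $\lambda_1=\max(b_1,\mu_1)$. Then $\lambda_1>\lambda_{\hat\imath}$, so $\boldsymbol\lambda\in\mathrm{Alt}(\boldsymbol b)$. By (F2) and (1), the conditional probability of returning is at most

$$\exp\Big(-\sum_iT_i\,d(b_i,\lambda_i)\Big)\le e^{-L}=\delta'.$$

**Cost.** In (1), take weights proportional to $g_i^{-2}$ for $i\ne\hat\imath$, and give $\hat\imath$ the largest of these weights. By (F3), this shows that $T^*(\boldsymbol b)\le2\sum_{i\ne\hat\imath}g_i^{-2}$. As $g_i\ge2\epsilon$, Stage I makes at most $CnL^{5/4}$ pulls.

By (F1), all means of the first batch are accurate to within $\epsilon/2$, except with probability $2ne^{-L^{1/4}/2}$. When they are accurate and Step 2 is reached, $\hat\imath=1$ and $\Delta_i\le g_i+3\epsilon\le5g_i/2$. The cost is then at most $CL\sum_{i>1}\Delta_i^{-2}$. Since $n\le L$, the exceptional event contributes at most $Cn$ to the expectation. This is absorbed because $\Delta_i\le1$.

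**Limit.** Fix an instance and let $\delta'$ be small enough that $\Delta_2\ge5\epsilon$. If the means of both batches are accurate to within $\epsilon/2$, Stage I returns arm 1. This has probability at least $1-4ne^{-L^{1/4}/2}$. On this event, $\|\boldsymbol b-\boldsymbol\mu\|_\infty\le3\epsilon/2\to0$.

Near $\boldsymbol\mu$, the infimum in (1) equals $\min_{i>1}\{w_1d(\mu_1,z_i)+w_id(\mu_i,z_i)\}$, where $z_i$ is the $(w_1,w_i)$-weighted mean of $\mu_1$ and $\mu_i$ [9, Lemma 3]. This is jointly continuous in $\boldsymbol w$ and $\boldsymbol\mu$, so $T^*$ is continuous at $\boldsymbol\mu$. The cost on the accurate event is therefore $(T^*(\boldsymbol\mu)+o(1))L$, and the remaining event contributes $o(1)$. ∎

### C.5 Proof of Lemma B.2

Put $\sigma_i=\min(J_1,J_i)$ and

$$D=\max_{i>1}(\sigma_i-r_i)_+,\qquad F=J-J_1,\qquad V=D+F.$$

Every round has at least two active arms, so $J_1=\max_{i>1}\sigma_i\le r_2+D$. Also $J_i\le\sigma_i+F$. This gives the stated bounds on $J$ and $J_i$.

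**Tail of $D$.** If $\sigma_i>r_i+l$, then $\hat p_i^r\ge\hat p_1^r-\epsilon_r$ in round $r=r_i+l$. This is a deviation of at least $\epsilon_{r_i}$. By (F1),

$$\mathbb P(D>l)\le n\exp(-32\cdot4^l\Lambda_1)\le e^{-4^l}.$$

In particular, $J_1$ is finite almost surely and $\mathbb E[4^D(1+D)^2]\le C$.

**Tail of $F$.** Condition on $U$ and on the first $J_1=j$ rounds, which determine $D$. We may assume that arm 1 is eliminated in round $j$ and that the run continues, since otherwise $F=0$. Let $s^0\ge m_j$ be the initial value of $s_1$. Fix $k\ge4$, put $w=\lfloor\sqrt k\rfloor$, and consider three events.

- $\mathcal E_1$: for some integer $h\in[k-w,k]$, $\hat p^{j+h}>\mu_1+2^{-h/2}\epsilon_j/4$.
- $\mathcal E_2$: for some $s=s^0\rho^l$ with $0\le l<k$, the mean $\bar X$ of the first $\lceil s\rceil$ check rewards of arm 1 satisfies $\bar X\le\mu_1$ and $s\,d(\bar X,\mu_1)\ge\beta_{k-w}$.
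- $\mathcal E_3$: some check mean of arm 1 based on at least $\rho^wm_j$ rewards is at most $\mu_1-\epsilon_j/4$.

By (F1), $\mathbb P(\mathcal E_1)\le(w+1)e^{-2^{k-w}}$ and $\mathbb P(\mathcal E_3)\le e^{-\rho^w}$. Since $\sqrt{k-\sqrt k}\ge\sqrt k-1$, we have $\beta_{k-w}\ge(k+\sqrt k-2)\log4$. So (F2) gives $\mathbb P(\mathcal E_2)\le16k\,4^{-k-\sqrt k}$.

Suppose that $F>k$ and that neither $\mathcal E_1$ nor $\mathcal E_2$ occurs. There is no alarm up to round $j+k$. For each integer $h\in[k-w,k]$, the growth test for arm 1 in round $j+h$ has its second argument in $(\bar X_1,\mu_1]$. Its statistic is therefore below $\beta_{k-w}\le\beta_h$, and $s_1$ grows.

Consequently $s_1\ge\rho^wm_j$ at the start of round $j+k$. As that round raises no alarm,

$$\bar X_1\le\hat p^{j+k}-\epsilon_j/2\le\mu_1-\epsilon_j/4,$$

so $\mathcal E_3$ occurs. We have shown that, conditionally,

$$\mathbb P(F>k)\le(w+1)e^{-2^{k-w}}+16k\,4^{-k-\sqrt k}+e^{-\rho^w}.$$

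The right side, multiplied by $4^k(2+k)^2$, is summable over $k$. Hence the conditional expectation of $4^F(1+F)^2$ is bounded by a constant that depends only on $\rho$. The lemma follows from $4^V(1+V)^2\le4^D(1+D)^2\cdot4^F(1+F)^2$. ∎
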